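# Transformation-Invariant Learning by Gradient Descent: Augmentation Can Be Exponentially Faster Than Fresh Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmenting data with transformations that preserve its distribution is usually understood as a substitute for collecting more data. We show that it can be exponentially more powerful than unlimited fresh data. For any group of symmetries of the Boolean hypercube and any distribution, we prove that layerwise gradient descent on a fully connected network, trained on an augmented sample, competes in worst-case risk with every function of the group's degree-$k$ invariants. The running time is polynomial in $d^k$ and in the VC dimension of this class, and the dependence on $d^k$ is necessary for noisy gradient descent. For parities, a two-layer ReLU network learns in polynomial time from $O(\sqrt d)$ augmented examples. On fresh examples, the same network needs $2^{\Omega(d)}$ time, as does any algorithm with comparable memory. The reason is that augmentation projects the sampling error of a small dataset onto the invariant functions, where it becomes a useful feature.

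## 1 Introduction

A standard way to teach a neural network an invariance is to train it on randomly transformed copies of its examples. When the transformations preserve the data distribution, the usual explanation of the benefit is variance reduction: the augmented loss is a better estimate of the population loss (Chen et al., 2020). On this view, an unlimited supply of fresh examples is the ideal that augmentation approximates. Can augmentation do better than this ideal?

Montasser, Shao and Abbe (2024) formulated learning under a collection of transformations $\mathcal T$ as minimizing the worst-case risk over $\mathcal T$, and bounded the sample complexity by $\mathrm{vc}(\mathcal H\circ\mathcal T)$. Their rules require exact optimization or an ERM oracle, and they left implementation by neural networks open. They also experimented with permutation-augmented SGD on parity-type targets under the uniform distribution. There the transformations cause no distribution shift, and the classical obstacle is computational.

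In this paper we prove that transformations can remove this obstacle. To see how, let $x$ be uniform on $\{\pm1\}^d$ and let $y=\chi_A(x)=\prod_{i\in A}x_i$ for a large set $A$. Augment by permuting the coordinates in $A$ and flipping signs outside $A$. From zero hidden weights, the first gradient is essentially the average of $yx$.

- **On the population**, this average is zero.
- **On a sample of size $m$**, it is noise of size $m^{-1/2}$ in every coordinate.
- **On the augmented sample**, it is the projection of that noise onto the indicator vector of $A$. It therefore points exactly along the direction the network needs.

The noise carries information about the group, whichever invariant target generated the labels. We turn this observation into a guarantee for all groups of signed permutations and all distributions.

**Our Contributions.** Let $\mathcal X=\{\pm1\}^d$, and let $\mathcal T$ be a group of signed permutations of the coordinates. Let $\mathcal D$ be a distribution over $\mathcal X\times\{\pm1\}$, and write $\mathrm{err}(h,T(\mathcal D))=\Pr_{\mathcal D}[h(T(x))\ne y]$.

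Two points lie in the same *degree-$k$ cell* if every $\mathcal T$-invariant polynomial of degree at most $k$ agrees on them. Let $N_k$ be the number of cells, and let $\mathcal H_k$ consist of all classifiers that are constant on each cell. Then $\mathrm{vc}(\mathcal H_k\circ\mathcal T)=N_k$. The classifiers themselves can have high degree: the parity above belongs to $\mathcal H_1$. For this class, the objective of Montasser et al. reads

$$\sup_{T\in\mathcal T}\mathrm{err}(\hat h,T(\mathcal D))\le \mathsf{OPT}_k+\varepsilon,\qquad \mathsf{OPT}_k=\min_{h\in\mathcal H_k}\mathrm{err}(h,\mathcal D).\tag{1}$$

Informally, our results are as follows.

1. In Section 2 (Theorem 2.1), we show that gradient descent with augmentation solves Objective 1 in time $\mathrm{poly}(d^k,N_k,1/\varepsilon,1/\delta)$. The network is fully connected, and it sees the group only through augmented examples.
2. In Section 3 (Theorems 3.1 and 3.2), we prove an unconditional exponential separation. A two-layer network learns parities in polynomial time from $O(\sqrt d)$ augmented examples. Without augmentation, no algorithm learns from so few examples. With fresh examples, exponential time is needed by every learner with comparable memory, and by noisy gradient descent on every architecture.
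3. In Section 4 (Theorem 4.1), we show that a cost of $d^{\Omega(k)}$ is necessary for noisy gradient descent. The same example shows that adding valid symmetries can make training exponentially slower.

**Practical Implications.** In our separation, a small dataset is a computational resource. The noisy training procedure that succeeds on $O(\sqrt d)$ examples fails on a polynomially larger dataset. Likewise, the best group for optimization need not be the largest one, since the group must retain enough low-degree invariants.

## 2 Minimizing Worst-Case Risk by Gradient Descent

Given $S=\{(x_i,y_i)\}_{i=1}^m$, let $Q_S$ be the distribution of $(T(x_i),y_i)$ for independent uniform $i\in[m]$ and $T\in\mathcal T$. We count a draw from $Q_S$ as one operation. We train

$$F(x)=a_0+\sum_{j=1}^n a_j\big[b_j+\langle w_j,\phi(x)\rangle\big]_+\quad\text{on the loss}\quad L=\tfrac12\,\mathbb E_{(x,y)\sim Q_S}(F(x)-y)^2 .$$

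For $k=1$ we take $\phi(x)=x/\sqrt d$ and $p=d$, so $F$ is an ordinary two-layer ReLU network. For $k\ge2$, $\phi$ is a frozen random layer with $p$ units,

$$\phi_l(x)=\frac1{\sqrt p}\Big(\frac{1+\langle\omega_l,x\rangle}{d+1}\Big)^k,\qquad \omega_l\sim\mathrm{Unif}\{\pm1\}^d .$$

In both cases $\|\phi(x)\|_2\le1$.

> **Algorithm 1: Layerwise Gradient Descent with Augmentation**
>
> 1. Initialize $w_j=0$, $b_j\sim\mathrm{Unif}(0,1)$, $a_0=0$ and $a_j=s_j/(2n)$, with independent uniform signs $s_j$.
> 2. Take one gradient step on $(w_1,\dots,w_n)$ with step size $2n\lambda$.
> 3. Take $R$ gradient steps on $(a_0,\dots,a_n)$ with step size $1/\Lambda$, where $\Lambda=(n+1)(2+2\lambda)^2$.
> 4. Draw $\theta\sim\mathrm{Unif}[-\varepsilon/4,\varepsilon/4]$ and output $\hat h=\mathrm{sign}(F-\theta)$.

A run is *$\tau$-accurate* if every partial derivative it uses is within $\tau$ of the true partial derivative of $L$.

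**Theorem 2.1.** *There is an absolute constant $C_0$ such that the following holds. For any $d,k,N\ge1$, any $\varepsilon,\delta\in(0,1/2)$ and any*

$$m\ge C_0\,\frac{N^5(d+1)^{8k}}{\varepsilon^2\delta^3},$$

*there are hyperparameters with $\lambda=1/2$ and $n,p,R,1/\tau\le m^{O(1)}$ that have this property. For every group $\mathcal T$ with $N_k\le N$ and every distribution $\mathcal D$, with probability at least $1-\delta$ over $S\sim\mathcal D^m$, the initialization and $\theta$, every $\tau$-accurate run of Algorithm 1 satisfies*

$$\hat h\in\mathcal H_k\qquad\text{and}\qquad\sup_{T\in\mathcal T}\mathrm{err}(\hat h,T(\mathcal D))\le\mathsf{OPT}_k+\varepsilon .$$

In particular, the trained classifier is exactly invariant, although the architecture is not.

**Remark 2.2.** Mini-batches of polynomial size give a $\tau$-accurate run with high probability, so the total running time is polynomial. The guarantee also tolerates Gaussian gradient noise and rounding of inverse-polynomial size, and clipping at a polynomial level. See Appendix A.4.

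To prove the theorem, we first identify the feature learned in Step 2. Let $K(x,x')=\mathbb E\langle\phi(x),\phi(x')\rangle$, with the expectation over the random layer. Define

$$\bar K(x,x')=\mathbb E_T K(x,T(x')),\qquad \bar\chi_I(x)=\mathbb E_T\,\chi_I(T(x))\quad(I\subseteq[d]).$$

If a function $f$ is constant on a cell $C$, we write $f(C)$ for its value there.

**Lemma 2.3.** *The kernel $\bar K$ is constant on cells in each argument, and $|\bar K|\le1$. For distinct cells $C,C'$,*

$$\bar K(C,C)-2\bar K(C,C')+\bar K(C',C')\ge\rho:=(d+1)^{-4k}.$$

*Moreover, $N_k\le(d^k+1)^{o_k}$, where $o_k$ is the number of orbits of nonempty coordinate sets of size at most $k$ under the permutations underlying $\mathcal T$.*

At initialization, $F$ is the constant $c=\frac1{2n}\sum_js_jb_j\in[-\frac12,\frac12]$. After Step 2, neuron $j$ approximately computes $[b_j+s_j\lambda u(x)]_+$, where

$$u(x)=\frac1m\sum_{i=1}^m(y_i-c)\,\bar K(x,x_i).\tag{2}$$

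Training succeeds if this one feature tells the cells apart. To make this precise, let $\mu_C=\Pr[x\in C]$ and $\nu_C=\mathbb E[y\mathbb 1_C(x)]$, and let $\hat\mu_C,\hat\nu_C$ be their empirical versions on $S$. Call $(S,c)$ *$(\lambda,J)$-good* if there is a family $\mathcal C$ of cells such that:

- **(G1)** the values $\lambda u(C)$, for $C\in\mathcal C$, lie in $[-1,1]$ and are pairwise at least $8/J$ apart;
- **(G2)** $\sum_{C\notin\mathcal C}\hat\mu_C\le\varepsilon^2/128$;
- **(G3)** $\sum_C|\nu_C-\hat\nu_C|\le\varepsilon/4$.

**Proposition 2.4.** *Let $\lambda>0$, let $J\ge8$ be an integer, and suppose $N_k\le N$. Set $n=\lceil2J\ln(6J/\delta)\rceil$. There are $p,R,1/\tau$, polynomially bounded in $d,N,\lambda,J,1/\varepsilon,1/\delta$ and independent of $\mathcal T$ and $\mathcal D$, such that the following holds with probability at least $\Pr[(S,c)\text{ is }(\lambda,J)\text{-good}]-\delta$. Every $\tau$-accurate run outputs an $\hat h\in\mathcal H_k$ satisfying Objective 1.*

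The expectation of $u$ may be identically zero, as it is for parities. So (G1) has to come from the fluctuations of $u$.

**Lemma 2.5.** *If $\xi_1,\dots,\xi_m$ are i.i.d. with $|\xi_i|\le3$ and $\mathbb E\xi_i^2\ge s^2$, where $s>0$, then $\Pr[|\sum_i\xi_i|\le1]\le10/(s\sqrt m)$.*

These three statements are proved in Appendix A.

*Proof of Theorem 2.1.* Take $\lambda=1/2$ and $J=16m$. By Proposition 2.4 with $\delta/2$ in place of $\delta$, it suffices to show that $(S,c)$ is good with probability at least $1-\delta/2$. Condition on $c$, which is independent of $S$. Let

$$\mu_0=\frac{\delta\varepsilon^2}{768N},\qquad\mathcal C=\{C:\mu_C\ge\mu_0\}.$$

The other cells have total mass at most $N\mu_0$. By Markov's inequality, (G2) fails with probability at most $\delta/6$. Next,

$$\mathbb E\sum_C|\nu_C-\hat\nu_C|\le\sum_C\sqrt{\mu_C/m}\le\sqrt{N/m},\tag{3}$$

so (G3) also fails with probability at most $\delta/6$.

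For (G1), note that $|\lambda u|\le3/4$. Fix distinct $C,C'\in\mathcal C$, and put

$$\Delta(x)=\bar K(C,x)-\bar K(C',x),\qquad\xi_i=(y_i-c)\Delta(x_i).$$

Then $|\xi_i|\le3$ and $u(C)-u(C')=\frac1m\sum_i\xi_i$. Lemma 2.3 gives $\Delta(C)-\Delta(C')\ge\rho$, so $|\Delta|\ge\rho/2$ on at least one of the two cells. Since $|y_i-c|\ge1/2$ for either label, $\mathbb E\xi_i^2\ge\mu_0\rho^2/16$. Lemma 2.5 now gives

$$\Pr\big[|u(C)-u(C')|\le1/m\big]\le\frac{40}{\rho\sqrt{\mu_0m}}.$$

There are at most $N^2/2$ pairs. For large enough $C_0$, with probability at least $1-\delta/6$, all of them satisfy $\lambda|u(C)-u(C')|\ge1/(2m)=8/J$. ∎

### 2.1 Examples and Instantiations

Every cell is a union of orbits. When the cells are exactly the orbits, $\mathsf{OPT}_k$ is the smallest worst-case risk of *any* classifier. Indeed, the worst-case risk is at least the risk under the mixture $\mathbb E_T\,T(\mathcal D)$. This mixture has a Bayes classifier that is constant on orbits, and its error is $\mathsf{OPT}_k$.

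**Permutations Within Blocks.** If $\mathcal T$ consists of all permutations within blocks $B_1,\dots,B_r$, then the block sums determine the orbits. Thus $k=1$ suffices, and $N_1=\prod_i(|B_i|+1)$. For constant $r$, a two-layer network learns every invariant target in polynomial time, under any distribution and any label noise.

This covers both experimental targets of Montasser et al.: the full parity and the majority of three subparities. If the three blocks may also be exchanged, then $k=3$ suffices, since three power sums determine the multiset of block sums.

**Juntas.** If $\mathcal T$ flips signs outside a set $A$, then $N_1=2^{|A|}$. Every function of the coordinates in $A$ is learned in time $\mathrm{poly}(d,2^{|A|})$.

**Arithmetic.** Suppose the input consists of $t$ tokens of $b$ bits each, and $\mathcal T$ permutes the tokens. The degree-$b$ cells are the token histograms, so $N_b\le(t+1)^{2^b}$. For constant $b$, sums of tokens modulo any integer are learned in polynomial time.

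**Graphs.** Let $x$ encode a graph, and let $\mathcal T$ relabel its vertices. There are exponentially many orbits, but $o_k$ is bounded in terms of $k$ alone. Hence, for constant $k$, every function of the counts of subgraphs with at most $k$ edges is learned in polynomial time. The parity of the number of triangles is one example.

## 3 Augmented Data versus Fresh Data: An Exponential Separation

For $A\subseteq[d]$, let $\mathcal D_A$ be the distribution with $x$ uniform and $y=\chi_A(x)$. Let $\mathcal T_A$ be generated by permutations within $A$ and sign flips outside $A$. Every $T\in\mathcal T_A$ preserves $\mathcal D_A$. So, averaged over $S$, each augmented example has exactly the distribution of a fresh one.

**Theorem 3.1.** *Fix $\varepsilon,\delta\in(0,1/2)$, and let $m\ge14400\sqrt d/(\varepsilon\delta)^2$. There are hyperparameters with $k=1$, $n=O(\sqrt d\log d)$ and $\lambda,R,1/\tau\le(md)^{O(1)}$ such that, for every $A$ with $|A|\ge3$, the following holds with probability at least $1-\delta$. Every $\tau$-accurate run of Algorithm 1 on $S\sim\mathcal D_A^m$, augmented by $\mathcal T_A$, has error at most $\varepsilon$.*

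*Proof.* Let $\ell=|A|$ and $v(x)=\sum_{i\in A}x_i$. We have $\bar\chi_{\{i\}}=v/\ell$ for $i\in A$, and $\bar\chi_{\{i\}}=0$ otherwise. So the cells are the at most $d+1$ level sets of $v$, and $\bar K(x,x')=v(x)v(x')/(d\ell)$. Therefore

$$u(x)=\frac{Z\,v(x)}{d\sqrt{\ell m}},\qquad Z=\frac1{\sqrt m}\sum_{i=1}^m\frac{(y_i-c)\,v(x_i)}{\sqrt\ell}.$$

Condition on $c$. Since $\ell\ge3$, the label is orthogonal to both $v$ and $v^2$. The summands thus have mean zero and variance $1+c^2\in[1,5/4]$. Their third absolute moment is at most $8$, because $\mathbb Ev^4\le3\ell^2$.

Put $r_1=4/\sqrt\delta$ and $r_2=\sqrt{768/(\delta\varepsilon^2)}$. The Berry–Esseen inequality (stated in Appendix A.2) and Chebyshev's inequality give

$$\Pr[|Z|\le\delta/12]\le\delta/12+8/\sqrt m,\qquad\Pr[|Z|>r_1]\le\delta/12 .$$

Choose

$$\lambda=\frac{d\sqrt m}{r_1r_2},\qquad J=\Big\lceil\frac{48r_1r_2\sqrt d}{\delta}\Big\rceil,\qquad\mathcal C=\{C:|v(C)|\le r_2\sqrt\ell\}.$$

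Then $\lambda u=(Z/r_1)\cdot v/(r_2\sqrt\ell)$. Distinct values of $v$ differ by at least $2$, so (G1) holds whenever $\delta/12<|Z|\le r_1$. The cells outside $\mathcal C$ have mass at most $r_2^{-2}$, so (G2) fails with probability at most $\delta/6$.

For (G3), Cauchy–Schwarz gives

$$\sum_C\sqrt{\mu_C}\le\Big(\mathbb E\big[1+v^2/\ell\big]\sum_{t\in\mathbb Z}\frac1{1+t^2/\ell}\Big)^{1/2}\le\big(2+2\pi\sqrt\ell\big)^{1/2}\le3d^{1/4}.$$

By the first inequality in (3), (G3) fails with probability at most $12d^{1/4}/(\varepsilon\sqrt m)$. The failure probabilities sum to at most $\delta/3+20d^{1/4}/(\varepsilon\sqrt m)\le\delta/2$. Apply Proposition 2.4 with $\delta/2$. ∎

For $m=\Theta(\sqrt d)$, the mini-batch version of this algorithm maintains only $O(d^{3/2}\log^2d)$ bits of state (Appendix A.4). This lets us compare it with all algorithms of similar memory.

We also compare it with *noisy gradient descent* on an arbitrary model. Such an algorithm has $P$ parameters $\Theta$. In each of $R$ steps, it updates them using

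$$\mathbb E_{(x,y)\sim Q_S}\,g(\Theta;x,y)+\mathcal N(0,\sigma^2I_P).$$

Here $g$ is any function with values in $[-M,M]^P$, such as a clipped gradient. The initialization, step sizes and final classifier are arbitrary.

In the lower bounds, the learner depends on $A$ only through its data. It *succeeds* if its error on $\mathcal D_A$ is at most $0.49$. We write $m=\infty$ for fresh data, meaning $Q_S=\mathcal D_A$. This includes augmenting each fresh example and using it once.

**Theorem 3.2.** *Let $A$ be a uniformly random subset of $[d]$, let $S\sim\mathcal D_A^m$, and augment by $\mathcal T_A$.*

*(a) A learner that sees $S$ without augmentation succeeds with probability at most $2500\cdot2^{m-d}$.*

*(b) There is an absolute $\alpha>0$ such that a learner with $d^2/25$ bits of memory, reading a stream of $B\le2^{\alpha d}$ independent draws from $Q_S$, succeeds with probability at most*

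$$O(2^{-\alpha d})+\frac{B^2}{2m}.$$

*(c) Noisy gradient descent succeeds with probability at most*

$$2500\cdot2^{-d}+\frac M{2\sigma}\sqrt{RP\Big(2^{-d}+\frac1m\Big)} .$$

The proof, in Appendix B, applies known lower-bound tools for parities. Together, the two theorems have three consequences.

**Fresh data is exponentially slower.** Take $m=\infty$ in (b). The network of Theorem 3.1 then needs $2^{\Omega(d)}$ examples, under any loss, batch size or optimizer that fits in $d^2/25$ bits. This bound assumes neither gradient noise nor a complexity conjecture. Part (c) gives exponential hardness for noisy gradient descent on networks of any polynomial size.

**More data slows training.** By (b), a learner with this memory must process $\Omega(\min\{\sqrt m,2^{\alpha d}\})$ augmented examples. Now fix the noisy version of Algorithm 1 that succeeds at $m=\Theta(\sqrt d)$. Its $M,R,P,1/\sigma$ are polynomial in $d$. By (c), the identical procedure fails at $m=d^{C}$ for a large enough constant $C$.

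**The target can be fixed.** If training treats the input coordinates symmetrically, as Algorithm 1 does, its success probability depends only on $|A|$. Since $\Pr[|A|=\lfloor d/2\rfloor]\ge1/(d+1)$, the bounds then hold for $A=\{1,\dots,\lfloor d/2\rfloor\}$ after multiplication by $d+1$.

**Remark 3.3.** The group $\mathcal T_A$ determines $A$, so an algorithm that inspects the group can learn trivially. The separation concerns what generic training extracts from augmented examples. It extracts nothing extra when every underlying example is new, and it extracts the whole target when a few examples are reused.

## 4 Necessity of Low-Degree Invariants

Polynomial dependence on $N_k$ in Theorem 2.1 is forced by the standard VC lower bound. We now show that the dependence on $d^k$ is forced for computational reasons.

Let $\mathcal T_A^+$ be generated by $\mathcal T_A$ and by simultaneous sign flips of two coordinates in $A$. This group still preserves $\mathcal D_A$. For $|A|=k\ge1$, its two orbits are the level sets of $\chi_A$. Hence $N_k=2$ and $\mathsf{OPT}_k=0$.

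**Theorem 4.1.** *Let $A$ be a uniformly random $k$-subset of $[d]$, with $k\ge1$, and augment by $\mathcal T_A^+$. For every sample size $m$, noisy gradient descent succeeds with probability at most*

$$\frac{2500}{\binom dk}+\frac M{2\sigma}\sqrt{\frac{RP}{\binom dk}} .$$

The proof is in Appendix B. For $k\le\sqrt d$, constant success probability requires $RPM^2/\sigma^2\ge d^{\Omega(k)}$. Theorem 2.1 achieves $d^{O(k)}$, so the exponent is optimal up to a constant factor.

For $k=\lfloor d/2\rfloor$, the larger group $\mathcal T_A^+$ requires exponential cost at every sample size. Its subgroup $\mathcal T_A$ gives polynomial time.

## 5 Related Work and Discussion

**Data Augmentation.** Chen et al. (2020), Mei et al. (2021) and Shao et al. (2022) study the statistical benefits of invariance. Shen et al. (2022) show that augmentation can change which features a network learns. Waber et al. (2026) compare weight sharing and augmentation in multi-index models, and obtain a polynomial separation from exploiting symmetry. Soleymani et al. (2026) give dedicated polynomial-time algorithms for learning with exact invariances. To our knowledge, no earlier result shows an exponential advantage of distribution-preserving augmentation over unlimited fresh data.

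**Reusing Small Datasets.** The closest work in spirit is that of Liu et al. (2026), who show that repeating a smaller dataset can speed up training and attribute this to sampling bias. Dandi et al. (2024) and Arnaboldi et al. (2024) show that data reuse helps in multi-index models. Our contribution is the interaction of sampling error with a group, which makes the error separate the cells for every target. In our example, reuse without augmentation cannot succeed, by Theorem 3.2(a).

**Favorable Input Distributions.** Parities and other hard targets can become easy under suitably correlated or randomly perturbed inputs (Kalai et al., 2009; Daniely and Malach, 2020; Cornacchia et al., 2025). Those works assume or introduce a perturbation of the distribution. Here the distribution is arbitrary, and finite sampling followed by augmentation supplies the perturbation.

**Layerwise Training.** Analyzing a feature-learning step followed by a convex phase is an established method (Daniely and Malach, 2020; Damian et al., 2022). The three-layer design, with a frozen layer, a learned kernel feature and a fitted univariate function, follows Nichani et al. (2023). Their feature estimates a population quantity, which in our setting may be zero.

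**Hardness of Parities.** Theorem 3.2(b) rests on Raz (2016). Our noisy-gradient bounds use the comparison with uninformative labels of Abbe and Sandon (2020). The passage to a fixed target follows Abbe and Boix-Adserà (2022). These bounds do not cover the full parity, whose learnability depends on the initialization (Abbe et al., 2024).

**Limitations.** Algorithm 1 trains layer by layer from zero hidden weights, and it uses a polynomial activation in the frozen layer when $k\ge2$. The polynomial exponents are large and have not been optimized. We do not analyze the batch-size-one heuristic in the experiment of Montasser et al. Extending the separation to that algorithm remains open.

## Appendix A: Proofs for Section 2

### A.1 Proof of Lemma 2.3

Each $\bar\chi_I$ is invariant and has degree at most $|I|$. Conversely, an invariant $f=\sum_{|I|\le k}\hat f(I)\chi_I$ equals its own group average $\sum_{|I|\le k}\hat f(I)\bar\chi_I$. So the cells are the joint level sets of the $\bar\chi_I$ with $1\le|I|\le k$.

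The function $\bar\chi_I$ is the uniform average over the orbit of $\chi_I$, which consists of signed monomials. If this orbit contains a monomial and its negative, then it is closed under negation and $\bar\chi_I=0$. Otherwise it has at most $d^k$ elements. In either case $\bar\chi_I$ takes at most $d^k+1$ values, and distinct values differ by at least $2d^{-k}$. Coordinate sets in the same orbit give the same $\bar\chi_I$ up to sign. This proves the bound on $N_k$.

We next show that

$$K(x,x')=\sum_{|I|\le k}\kappa_I\,\chi_I(x)\chi_I(x'),$$

where $\kappa_I\ge0$ depends only on $|I|$, and $\kappa_I\ge(d+1)^{-2k}$ for $I\neq\emptyset$. For $k=1$, take $\kappa_\emptyset=0$ and $\kappa_{\{i\}}=1/d$. For $k\ge2$, expand

$$\Big(\frac{1+\langle\omega,x\rangle}{d+1}\Big)^k=\sum_{|I|\le k}c_I\,\chi_I(\omega)\chi_I(x).$$

Each $c_I$ depends only on $|I|$ and is a positive integer multiple of $(d+1)^{-k}$. Orthogonality in $\omega$ gives $\kappa_I=c_I^2$.

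It follows that $K(T(x),T(x'))=K(x,x')$ for every signed permutation $T$. Averaging one argument over the group is therefore the same as averaging both independently:

$$\bar K(x,x')=\sum_{|I|\le k}\kappa_I\,\bar\chi_I(x)\bar\chi_I(x').$$

This kernel is symmetric and constant on cells, and $|\bar K|\le1$ because $\|\phi\|_2\le1$. Finally, the expression in the lemma equals $\sum_I\kappa_I(\bar\chi_I(C)-\bar\chi_I(C'))^2$. For $C\ne C'$, some term is at least $(d+1)^{-2k}\cdot4d^{-2k}\ge\rho$. ∎

### A.2 Proof of Lemma 2.5

We use the Berry–Esseen inequality with constant $1/2$ (Shevtsova, 2011). For $m$ i.i.d. variables with variance $\varsigma^2>0$ and third absolute central moment $m_3$, the distribution function of the standardized sum is uniformly within $m_3/(2\varsigma^3\sqrt m)$ of the standard normal one.

Let $\varsigma^2=\mathrm{Var}(\xi_i)$, and suppose first that $\varsigma^2\ge s^2/2$. Since $m_3\le6\varsigma^2$,

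$$\Pr\Big[\Big|\sum_i\xi_i\Big|\le1\Big]\le\frac2{\varsigma\sqrt{2\pi m}}+\frac6{\varsigma\sqrt m}\le\frac{10}{s\sqrt m}.$$

Otherwise $|\mathbb E\xi_i|>s/\sqrt2$. We may assume $s\sqrt m\ge10$, as the claim is trivial if not. Then $|\sum_i\xi_i|\le1$ requires a deviation of at least $0.6sm$ from the mean. By Chebyshev's inequality this has probability at most $2/m$, which is at most $10/(s\sqrt m)$ because $s\le3$. ∎

### A.3 Proof of Proposition 2.4

Set

$$R=\Big\lceil\frac{1568\Lambda J^4}{\varepsilon^2}\Big\rceil,\qquad\zeta=\frac{\varepsilon\delta}{96NR^2\sqrt\Lambda},\qquad\tau=\frac{\zeta}{4n(1+\lambda)\sqrt p}.$$

For $k\ge2$, take $p=\lceil18\lambda^2\zeta^{-2}(d\ln4+\ln(6/\delta))\rceil$. We exclude three events, each of probability at most $\delta/3$ and each defined without reference to the gradient errors. Outside them, we prove the conclusion whenever $(S,c)$ is good.

**Step 1: The learned features.** For $k\ge2$, Hoeffding's inequality and a union bound over $4^d$ pairs show that, except with probability $\delta/3$,

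$$|\langle\phi(x),\phi(x')\rangle-K(x,x')|\le\frac{\zeta}{3\lambda}\qquad\text{for all }x,x'.$$

For $k=1$ the left side is zero. All neurons are active at initialization, so the first gradient step gives

$$w_j=s_j\lambda\,\mathbb E_{Q_S}[(y-c)\phi(x)]-2n\lambda e_j,\qquad\|e_j\|_\infty\le\tau .$$

Using $|y-c|\le3/2$ and (2), we obtain for all $x$

$$|\langle w_j,\phi(x)\rangle-s_j\lambda u(x)|\le\zeta/2+2n\lambda\sqrt p\,\tau\le\zeta .$$

Let $\tilde\Psi(x)\in\mathbb R^{n+1}$ list the constant $1$ and the $n$ neuron outputs. Let $\Psi(x)$ be its ideal version, with entries $1$ and $[b_j+s_j\lambda u(x)]_+$. Then $\Psi$ is constant on cells, and

$$\|\Psi(x)\|_2,\ \|\tilde\Psi(x)\|_2\le\sqrt\Lambda,\qquad\|\tilde\Psi(x)-\Psi(x)\|_2\le\zeta\sqrt\Lambda .\tag{4}$$

**Step 2: Interpolation.** As a function of $z=\lambda u(x)$, ideal neuron $j$ has its kink at $t_j=-s_jb_j$, which is uniform on $(-1,1)$. It computes $[z-t_j]_+$ if $t_j<0$, and $[t_j-z]_+$ if $t_j>0$. Except with probability $2Je^{-n/(2J)}\le\delta/3$, each of the $2J$ grid intervals $(i/J,(i+1)/J)$ in $(-1,1)$ contains a kink.

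Let $\beta_C=\hat\nu_C/\hat\mu_C\in[-1,1]$, with $\beta_C=0$ if $\hat\mu_C=0$. List the values $\lambda u(C)$, for $C\in\mathcal C$, as $z_1<\dots<z_q$, and let $\beta_1,\dots,\beta_q$ be the corresponding label means.

By (G1), $q\le J$, and each $[z_i,z_{i+1}]$ contains an interval of length $4/J$ on one side of zero. That interval contains three consecutive grid intervals. Choose kinks $t<t'$ in the first and third, so that $t'-t\ge1/J$. Define

$$f_i(z)=\frac{[z-t]_+-[z-t']_+}{t'-t}\ \ \text{if }t'<0,\qquad f_i(z)=1+\frac{[t-z]_+-[t'-z]_+}{t'-t}\ \ \text{if }t>0 .$$

In both cases $f_i$ is $0$ to the left of $t$, is $1$ to the right of $t'$, and is linear in between. Hence $f=\beta_1+\sum_{i<q}(\beta_{i+1}-\beta_i)f_i$ satisfies $f(z_i)=\beta_i$ and $|f|\le1$ on $\mathbb R$. Moreover, $f(\lambda u(x))=\langle a^\star,\Psi(x)\rangle$ for some $a^\star$ with $\|a^\star\|_1\le6Jq\le6J^2$.

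Define

$$\mathcal E(a)=\sum_C\hat\mu_C\big(\langle a,\Psi(C)\rangle-\beta_C\big)^2 .$$

Only cells outside $\mathcal C$ contribute to $\mathcal E(a^\star)$, so (G2) gives $\mathcal E(a^\star)\le\varepsilon^2/32$.

**Step 3: The ideal run.** The ideal loss $L^\circ(a)=\frac12\mathbb E_{Q_S}(\langle a,\Psi(x)\rangle-y)^2$ is convex and $\Lambda$-smooth. It equals $\mathcal E(a)/2$ plus a constant, because transformations preserve cells.

Let $\alpha^t$ be the iterates of exact gradient descent on $L^\circ$ with step size $1/\Lambda$, started at the algorithm's initial output weights. The values $L^\circ(\alpha^t)$ are nonincreasing, and convexity and smoothness give

$$L^\circ(\alpha^{t+1})\le L^\circ(a^\star)+\tfrac\Lambda2\big(\|\alpha^t-a^\star\|_2^2-\|\alpha^{t+1}-a^\star\|_2^2\big).$$

Summing over $t$ and using $\|\alpha^0-a^\star\|_2\le7J^2$, we get

$$\mathcal E(\alpha^R)\le\mathcal E(a^\star)+49\Lambda J^4/R\le\varepsilon^2/16 .\tag{5}$$

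Write $F^\circ(x)=\langle\alpha^R,\Psi(x)\rangle$.

**Step 4: The actual run.** Let $H=\mathbb E_{Q_S}\Psi\Psi^\top$ and $g=\mathbb E_{Q_S}y\Psi$, and define $\tilde H,\tilde g$ in the same way from $\tilde\Psi$. The ideal and actual iterates satisfy

$$\alpha^{t+1}=(I-H/\Lambda)\alpha^t+g/\Lambda,\qquad a^{t+1}=(I-\tilde H/\Lambda)a^t+(\tilde g-e^t)/\Lambda,$$

where $\|e^t\|_\infty\le\tau$. By (4), both matrices in parentheses have operator norm at most $1$, and $\|\alpha^t\|_2\le t+1$. Also $\|\tilde H-H\|\le2\zeta\Lambda$, while $\|\tilde g-g\|_2$ and $\|e^t\|_2$ are at most $\zeta\sqrt\Lambda$. Subtracting the recursions gives

$$\|a^{t+1}-\alpha^{t+1}\|_2\le\|a^t-\alpha^t\|_2+2\zeta(R+1)+2\zeta .$$

So $\|a^t-\alpha^t\|_2\le6\zeta R^2$ for all $t\le R$. Applying (4) once more, the trained network satisfies

$$\max_x|F(x)-F^\circ(x)|\le8\zeta R^2\sqrt\Lambda=\frac{\varepsilon\delta}{12N}.$$

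**Step 5: Invariance and risk.** The function $F^\circ$ takes at most $N$ values and is independent of $\theta$. Except with probability $\delta/3$, the threshold $\theta$ is farther than $\varepsilon\delta/(12N)$ from all of them. In that case $\hat h=\mathrm{sign}(F^\circ-\theta)\in\mathcal H_k$. For every $T\in\mathcal T$, we then have

$$\mathrm{err}(\hat h,T(\mathcal D))=\mathsf{OPT}_k+\sum_{C:\ \hat h(C)\nu_C<0}|\nu_C| .$$

For a cell in this sum, $\mathrm{sign}(\nu_C)F^\circ(C)\le|\theta|\le\varepsilon/4$. Therefore

$$|\nu_C|\le|\nu_C-\hat\nu_C|+\hat\mu_C\,|\beta_C-F^\circ(C)|+\hat\mu_C\,\varepsilon/4 .$$

By (G3), Cauchy–Schwarz and (5), the excess risk is at most $\varepsilon/4+\sqrt{\mathcal E(\alpha^R)}+\varepsilon/4\le\varepsilon$. ∎

### A.4 Mini-Batches, Noise and Memory

Work outside the exceptional event of Step 1. As long as a run has been $\tau$-accurate, Step 4 gives $\|a^t\|_2\le R+2$. Every single-example partial derivative is then bounded by $M=(R+3)\Lambda$, so clipping at $M$ has no effect.

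The run uses $V=np+R(n+1)$ partial derivatives. Condition on the past at each step, and apply Hoeffding's inequality and a union bound. Batches of size $\lceil8M^2\tau^{-2}\ln(2V/\delta)\rceil$ estimate all of these derivatives within $\tau/2$, except with additional probability $\delta$. Similarly, adding Gaussian noise with $\sigma=\tau/\sqrt{2\ln(2V/\delta)}$ to exact gradients gives a $\tau$-accurate run, except with probability $\delta$.

In the mini-batch version, we may also round each single-example derivative to a multiple of $\tau/2$. Apart from the initial random draws, the training state is then determined by $O(np)$ integer accumulators of polynomial magnitude. In Theorem 3.1 with $m=\Theta(\sqrt d)$, this amounts to $O(d^{3/2}\log^2d)$ bits. The lower bound below does not charge the learner for its random draws.

## Appendix B: Proofs for Sections 3 and 4

A classifier that succeeds on $\mathcal D_A$ has correlation at least $1/50$ with $\chi_A$. By Parseval's identity,

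$$\text{a fixed classifier succeeds for at most }2500\text{ sets }A.\tag{6}$$

**Proof of Theorem 3.2(a).** Fix the unlabeled sample and the learner's randomness, both of which are independent of $A$. There are at most $2^m$ label vectors, and hence at most $2^m$ possible outputs. Apply (6). ∎

**Proof of Theorem 3.2(b).** We use Theorem 1 of Raz (2016), which holds for non-uniform branching programs. In our notation it states the following.

> For every $c_1<1/20$ there is an $\alpha>0$ such that any algorithm with at most $c_1d^2$ memory bits, reading at most $2^{\alpha d}$ i.i.d. examples from $\mathcal D_A$ with $A$ uniform, outputs $A$ with probability $O(2^{-\alpha d})$.

Take $c_1=1/25$. First let $m=\infty$, and fix the learner's randomness. Each final memory state determines a classifier and, by (6), a list of at most $2500$ sets on which it succeeds. Applying Raz's theorem to each position in the list bounds the success probability by $O(2^{-\alpha d})$.

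For finite $m$, the $B$ sampled indices are distinct except with probability $B^2/(2m)$. Given that they are distinct, the stream is i.i.d. from $\mathcal D_A$, because every transformation preserves $\mathcal D_A$. ∎

**Proof of Theorem 3.2(c).** Let $Q_0$ be the distribution under which $x$ and $y$ are independent and uniform. Write any function $g$ with $|g|\le M$ as $g(x,y)=g_0(x)+yg_1(x)$. Then

$$\mathbb E_{\mathcal D_A}g-\mathbb E_{Q_0}g=\hat g_1(A).$$

Given $A$, the quantity $\mathbb E_{Q_S}g$ is an average of $m$ independent variables that are bounded by $M$ and have mean $\mathbb E_{\mathcal D_A}g$. By Parseval's identity,

$$\mathbb E_{A,S}\big(\mathbb E_{Q_S}g-\mathbb E_{Q_0}g\big)^2\le M^2\gamma,\qquad\gamma=2^{-d}+1/m .\tag{7}$$

Consider a reference run of the algorithm with $Q_0$ in place of $Q_S$. It is independent of $(A,S)$, so by (6) it succeeds with probability at most $2500\cdot2^{-d}$.

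For fixed $(A,S)$, compare the laws of the noisy gradients seen in the two runs, together with the learner's own randomness. By the chain rule, the KL divergence of the reference law from the actual law is

$$\frac1{2\sigma^2}\sum_{t<R}\mathbb E_{\mathrm{ref}}\big\|\mathbb E_{Q_S}g(\Theta^t;\cdot)-\mathbb E_{Q_0}g(\Theta^t;\cdot)\big\|_2^2 .$$

The reference iterates are independent of $(A,S)$, so (7) bounds the average of this divergence by $RPM^2\gamma/(2\sigma^2)$. By the inequalities of Pinsker and Jensen, the success probabilities of the two runs differ by at most $\frac M{2\sigma}\sqrt{RP\gamma}$. ∎

**Proof of Theorem 4.1.** Let $\bar y$ be the mean label of $S$. Its distribution is the same for every nonempty $A$. We may therefore condition on $\bar y$, and $A$ remains uniform.

Under $Q_S$, the input has density $1+\bar y\chi_A(x)$ relative to the uniform distribution, and $y=\chi_A(x)$. Now let $Q_0$ have uniform $x$ and an independent label of mean $\bar y$. With $g=g_0+yg_1$ as before,

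$$\mathbb E_{Q_S}g-\mathbb E_{Q_0}g=\hat g_1(A)+\bar y\,\hat g_0(A).$$

Pointwise, $|g_1+\bar yg_0|\le|g_0|+|g_1|=\max_y|g(x,y)|\le M$. Parseval's identity thus gives (7) with $\gamma=1/\binom dk$. Given $\bar y$, the reference run is independent of $A$, so it succeeds with probability at most $2500/\binom dk$. The comparison in the previous proof gives the stated bound. ∎
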